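# A SHARP GROWTH THRESHOLD FOR GENERALIZED CONVEXITY IN MULTIOBJECTIVE OPTIMIZATION PROBLEMS UNDER IMPLEMENTATION ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong [*SIAM J. Optim.*, 30 (2020), pp. 1501–1526] derived sufficient optimality conditions and duality for nonsmooth robust multiobjective problems from a generalized convexity hypothesis. We determine how far these results reach beyond convexity when the uncertainty consists of errors in the decision and in the function values, and the results must hold for every set of such errors. Suppose that one nominal function grows at least like $\|x\|^q$ and at most like $\|x\|^p$, where $1\le q\le p$. If $p<2q$, then in any Banach space the hypothesis forces all nominal functions to be convex. Errors of size at most $R$ already force convexity on bounded sets up to a defect of order $R^{1-2q/p}$, and this rate is optimal. In $\mathbb R^n$, with coercive objectives and random errors, no other hypothesis can accommodate a nonconvex objective of such growth: some finite uncertainty set produces a local robust solution that is not global. If $p\ge 2q$ and the dimension is at least two, nonconvex examples exist. In $\mathbb R^n$ they can be chosen so that no smooth change of variables or Riemannian metric makes them convex. We also find the exact threshold for a class of subexponential growth rates, and we characterize the hypothesis in $\mathbb R^n$, under coercivity, by a family of heat inequalities.

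**Key words.** robust optimization, multiobjective program, implementation error, generalized convexity, duality, maximum principle

**AMS subject classifications.** 26B25, 49J52, 90C29, 90C46

## 1. Introduction

A computed decision is seldom carried out exactly. Protection against such *implementation errors* is a basic task of robust optimization; see, e.g., [2, 3, 7]. For convex nominal data the robust problem is convex whatever the errors are, so its Karush–Kuhn–Tucker (KKT) points are solutions. We ask which nonconvex data offer the same guarantee.

Let $X$ be a real Banach space, $m\ge1$, and $l\ge0$. Following [5], consider the uncertain problem

$$\text{(UP)}\qquad \min\big\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_i(x,\omega_i)\le0,\ i=1,\dots,l\big\},$$

where $u_k$ and $\omega_i$ range over nonempty uncertainty sets $U_k$ and $\Omega_i$. We only admit sets for which $F_k:=\sup_{u\in U_k}f_k(\cdot,u)$ and $G_i:=\sup_{\omega\in\Omega_i}g_i(\cdot,\omega)$ are finite. With $F:=(F_1,\dots,F_m)$ and $G:=(G_1,\dots,G_l)$, the robust counterpart is

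$$\text{(RP)}\qquad \min\{F(x)\mid G(x)\le0\}.$$

The sets of parameters attaining the suprema at $x$ are denoted by $U_k(x)$ and $\Omega_i(x)$. The symbol $\prec$ means strict inequality in every coordinate, and $\partial^C$ is the Clarke subdifferential in $x$.

**Definition 1.1** (see [5]). (i) A feasible point $\bar x$ is a *robust weakly efficient solution* if no feasible $x$ satisfies $F(x)\prec F(\bar x)$. It is a *local* one if no feasible $x$ near $\bar x$ does.

(ii) A point $z$ is *dual feasible* if there are $\lambda\in\mathbb R^m_+\setminus\{0\}$ and $\mu\in\mathbb R^l_+$ with $\sum_i\mu_iG_i(z)\ge0$ and

$$0\in\sum_{k=1}^m\lambda_k\,\mathrm{cl}^*\mathrm{co}\bigcup_{u\in U_k(z)}\partial^Cf_k(z,u)+\sum_{i=1}^l\mu_i\,\mathrm{cl}^*\mathrm{co}\bigcup_{\omega\in\Omega_i(z)}\partial^Cg_i(z,\omega).\tag{1.1}$$

A point that is both feasible and dual feasible is a *robust KKT point*.

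(iii) The pair $(F,G)$ is *generalized convex* at $z$ if for every $x\in X$ there is $v\in X$ such that

$$h(x)-h(z)\ge\langle x^*,v\rangle\quad\forall x^*\in\partial^Ch(z)$$

for all of the functions $h=f_k(\cdot,u)$, $u\in U_k(z)$, and $h=g_i(\cdot,\omega)$, $\omega\in\Omega_i(z)$.

Chuong [4, 5] showed that generalized convexity yields weak duality and makes robust KKT points weakly efficient. Related and weaker hypotheses appear in [8, 10, 17]. They descend from Hanson's invexity [9].

A differentiable function is invex exactly when its stationary points are global minimizers [1]. Finitely many functions admit a common vector $v$ exactly when all their nonnegative combinations are invex [13]. Standard examples come from changes of variables and from convexity along curves [1, 15, 19]. See [20] for a critical assessment of the notion and [18] for recent topological consequences. We know of no earlier result that decides when the hypothesis of [5] can withstand implementation errors without reducing to convexity.

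Our model is as follows. Fix *nominal functions* $\varphi_1,\dots,\varphi_{m+l}:X\to\mathbb R$ that are Lipschitz on bounded sets. A *scenario* is a pair $u=(\nu,b)$, where $\nu$ is a finitely supported probability measure on $X$ and $b\in\mathbb R$. Put

$$f_k(x,u):=\int\varphi_k(x+a)\,d\nu(a)+b,\qquad g_i(x,u):=\int\varphi_{m+i}(x+a)\,d\nu(a)+b.\tag{1.2}$$

Thus $a$ is an error in the decision, and $b$ is an error in a function value or a right-hand side. The scenario is *deterministic* if $\nu$ is a point mass $\delta_a$.

**Definition 1.2.** The nominal data are *stably generalized convex* if $(F,G)$ is generalized convex at every point for every choice of uncertainty sets. For a single function this refers to $m=1$ and $l=0$.

The purpose of this paper is to measure the gap between this property and convexity. The answer depends on growth. Suppose that one nominal function $\varphi$ satisfies

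$$K^{-1}\|x\|^q-K\le\varphi(x)\le K(1+\|x\|^p)\quad\forall x\in X,\qquad 1\le q\le p.\tag{1.3}$$

For $p<2q$ there is no gap, and we give a dimension-free estimate for bounded errors (Theorem 4.2) whose rate is optimal (Theorem 5.1). In $\mathbb R^n$ with coercive objectives, a nonconvex objective of this growth violates the *conclusions* of [5, Theorems 3.9(i) and 4.1(i)] for suitable random errors (Theorem 4.3). For $p\ge2q$ and $\dim X\ge2$ there is a gap, and in $\mathbb R^n$ it is not explained by geodesic convexity (Theorem 5.3).

The paper is arranged as follows. Section 2 collects auxiliary facts. Section 3 characterizes stable generalized convexity in $\mathbb R^n$ under coercivity. Section 4 treats growth below the threshold, and section 5 contains the matching constructions.

## 2. Preliminaries

We write $\psi^\circ(y;v)=\max\{\langle x^*,v\rangle\mid x^*\in\partial^C\psi(y)\}$ for the Clarke directional derivative and use the calculus of [6, section 2.3]. In an Asplund space, $\partial^C\psi(y)$ is the weak* closed convex hull of the limiting subdifferential [14, Theorem 3.57]. Hence Definition 1.1 is the same there for either subdifferential. For finite uncertainty sets and $X=\mathbb R^n$, the standing assumptions (A1) and (A2) of [5] hold automatically.

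On $\mathbb R^n$ we use the Euclidean norm and a standard compactly supported mollifier $\rho_\varepsilon$. Let $\psi$ be locally Lipschitz and $\beta$ continuous. The gradient formula [6, Theorem 2.5.1] gives

$$\langle\nabla\psi(y),v\rangle\le\beta(y)\ \text{ for a.e. }y\quad\Longrightarrow\quad\psi^\circ(y;v)\le\beta(y)\ \text{ for all }y.\tag{2.1}$$

Call $\psi$ *coercive* if $\psi(x)\to\infty$ as $\|x\|\to\infty$. A coercive function cannot be nonincreasing in any direction $v\ne0$. By (2.1) and compactness of the unit sphere, it therefore has finitely many points of differentiability $y_r$ such that, for some $c>0$,

$$\max_r\langle\nabla\psi(y_r),v\rangle\ge c\|v\|\quad\forall v\in\mathbb R^n.\tag{2.2}$$

**Lemma 2.1** (see [5, Theorems 3.9(i) and 4.1(i)]). *Let $(F,G)$ be generalized convex at a dual feasible point $z$. Then weak duality holds at $z$: no feasible $x$ satisfies $F(x)\prec F(z)$. In particular, if $z$ is a robust KKT point, it is a robust weakly efficient solution.*

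The proof is valid in any Banach space. The inequalities $F_k(x)-F_k(z)\ge\langle x^*,v\rangle$ and $G_i(x)-G_i(z)\ge\langle x^*,v\rangle$ extend to the hulls in (1.1), and their weighted sum gives $\langle\lambda,F(x)-F(z)\rangle\ge0$.

For $0<R\le\infty$, consider the following condition.

$(\mathrm S_R)$ For every $d\in X$ there is $v\in X$ such that

$$\varphi_j(y+d)-\varphi_j(y)\ge\varphi_j^\circ(y;v)\quad\text{for all } j \text{ and all } \|y\|\le R.\tag{2.3}$$

**Lemma 2.2.** *For finite $R$, condition $(\mathrm S_R)$ holds if and only if $(F,G)$ is generalized convex at $0$ whenever all errors satisfy $\|a\|\le R$. It suffices to test deterministic scenarios. Moreover, $(\mathrm S_\infty)$ implies stable generalized convexity.*

*Proof.* Give $\varphi_j$ the uncertainty set $\{(\delta_y,-\varphi_j(y))\mid\|y\|\le R\}$. All its scenarios are active at $0$, so generalized convexity at $0$ is exactly $(\mathrm S_R)$. For the remaining assertions, average (2.3) over $y=z+a$ with $d=x-z$ and apply the sum rule. ∎

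We shall use the *heat inequality*

$$\partial_w^2\psi\ge\partial_\gamma\psi,\qquad w,\gamma\in\mathbb R^n,\tag{2.4}$$

for continuous $\psi$, with directional derivatives taken in the sense of distributions. It is a local condition. It is preserved by translations, mollification, and limits in $L^1_{\rm loc}$.

**Lemma 2.3.** *If $\psi_1,\dots,\psi_r$ satisfy (2.4) and $\Theta:\mathbb R^r\to\mathbb R$ is convex and nondecreasing in each variable, then $\Theta(\psi_1,\dots,\psi_r)$ satisfies (2.4).*

*Proof.* For smooth $\Theta$ and $\psi=(\psi_1,\dots,\psi_r)$,

$$(\partial_w^2-\partial_\gamma)\Theta(\psi)=\sum_i\partial_i\Theta(\psi)\,(\partial_w^2-\partial_\gamma)\psi_i+\langle\nabla^2\Theta(\psi)\partial_w\psi,\partial_w\psi\rangle\ge0.$$

The general case follows by mollifying $\Theta$ and $\psi$. ∎

The last lemma rests on a standard gradient flow argument; compare [12].

**Lemma 2.4.** *Let $\psi\in C^2(\mathbb R^n)$ be coercive, and let $\nabla^2\psi\succeq-L\|\nabla\psi\|I$ for some $L>0$. Then every critical point of $\psi$ is a global minimizer.*

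*Proof.* We begin with a claim. Let $\chi$ be a $C^2$ function with compact sublevel sets on a connected open set. Suppose that each critical point has an open neighborhood on which it minimizes $\chi$ and in which all critical points have the same value. Then every critical point is a global minimizer.

To prove this, let $\chi_\infty(x)$ be the limit of $\chi$ along the trajectory of $-\nabla\chi$ starting at $x$. Fix $x$ and put $c:=\chi_\infty(x)$. The trajectory clusters at the compact set $Z$ of critical points with value $c$. Let $W$ be the union of the given neighborhoods of the points of $Z$. On $W\setminus Z$ we have $\chi>c$ and $\nabla\chi\ne0$.

Choose an open set $V\supset Z$ with compact closure in $W$, and let $c'>c$ be the minimum of $\chi$ on its boundary. The open set $V\cap\{\chi<c'\}$ is forward invariant, and $\chi_\infty=c$ on it. The trajectories from $x$ and from nearby points enter this set. So $\chi_\infty$ is locally constant, and hence constant. This proves the claim.

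Now let $x_0$ be a critical point of $\psi$. On the ball $B:=\{\|x-x_0\|<1/L\}$ put

$$\chi(x):=\psi(x)-\varepsilon\log D(x),\qquad D(x):=L^{-2}-\|x-x_0\|^2 .$$

At a critical point of $\chi$ we have $\|\nabla\psi\|=2\varepsilon\|x-x_0\|/D$, and so

$$\nabla^2\chi\succeq\frac{2\varepsilon}{D}\big(1-L\|x-x_0\|\big)I,$$

which is positive definite. By the claim, $x_0$ minimizes $\chi$. Letting $\varepsilon\downarrow0$ shows that $x_0$ minimizes $\psi$ on $B$. In particular, critical points of $\psi$ at distance less than $1/L$ have equal values. The claim now applies to $\psi$ on $\mathbb R^n$. ∎

## 3. Generalized convexity under implementation errors

In this section $X=\mathbb R^n$. We reduce stable generalized convexity to a differential inequality and then show that it is necessary for the conclusions of Lemma 2.1. The first step is a nonsmooth version of the argument in [13].

**Lemma 3.1.** *Suppose that one nominal function is coercive and that $(\mathrm S_\infty)$ fails. Then there are $d\in\mathbb R^n$ and a convex combination $\psi=\sum_{r=0}^n\alpha_r\varphi_{j_r}(\cdot+y_r)$, with each $\varphi_{j_r}$ differentiable at $y_r$, such that*

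$$\nabla\psi(0)=0,\qquad\psi(d)<\psi(0).\tag{3.1}$$

*Proof.* Take $d$ for which no $v$ exists. For each $j$ and each point $y$ of differentiability of $\varphi_j$, consider the closed convex set

$$\{v\mid\langle\nabla\varphi_j(y),v\rangle\le\varphi_j(y+d)-\varphi_j(y)\}.$$

By (2.1), these sets have no common point. By (2.2), finitely many of them have bounded intersection. Compactness and Helly's theorem give $n+1$ of them with empty intersection. Farkas' lemma supplies the weights $\alpha_r$. ∎

**Theorem 3.2.** *Let $X=\mathbb R^n$, and let one nominal function be coercive. The following are equivalent.*

(i) *The data are stably generalized convex.*

(ii) *$(F,G)$ is generalized convex at $0$ whenever each uncertainty set consists of at most $n+1$ deterministic scenarios.*

(iii) *Condition $(\mathrm S_\infty)$ holds.*

(iv) *For every $w\in\mathbb R^n$ there is $\gamma\in\mathbb R^n$ such that $\partial_w^2\varphi_j\ge\partial_\gamma\varphi_j$ for all $j$.*

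*Proof.* Lemma 2.2 gives (iii)⇒(i), and (i)⇒(ii) is trivial.

(ii)⇒(iii). Otherwise take $\psi$ from Lemma 3.1. Assign the scenario $(\delta_{y_r},-\varphi_{j_r}(y_r))$ to $\varphi_{j_r}$, and assign one arbitrary deterministic scenario to each unused function. All these scenarios are active at $0$. Averaging the inequalities of Definition 1.1(iii) gives $\psi(d)-\psi(0)\ge\langle\nabla\psi(0),v\rangle=0$, contrary to (3.1).

For the remaining implications, let $\varphi_*$ be a coercive nominal function and put $\psi_*:=\rho_1*\varphi_*$.

(iii)⇒(iv). Let $v_h$ correspond to $d=hw$, and put $\gamma_h:=2(v_h-hw)/h^2$. Inequality (2.3) passes to every mollification $\psi$ of every $\varphi_j$. Taylor's formula then gives, for each $y$,

$$\langle\nabla\psi(y),\gamma_h\rangle\le\partial_w^2\psi(y)+o(1)\quad\text{as }h\downarrow0.$$

By (2.2) for $\psi_*$, the vectors $\gamma_h$ stay bounded. Any cluster point $\gamma$ satisfies (2.4) for all these mollifications, and hence for all $\varphi_j$.

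(iv)⇒(iii). By (2.2) and (2.4) for $\psi_*$, there is $L>0$ such that $\|\gamma\|\le L$ whenever $\|w\|=1$. Put

$$\varphi_{j,\varepsilon}:=\rho_\varepsilon*\max\{\varphi_j,\ \varphi_*-1/\varepsilon\}.$$

These functions are smooth and coercive. By Lemma 2.3 they satisfy (iv) with the same vectors $\gamma$. Thus every convex combination $\psi$ of their translates is coercive and satisfies $\nabla^2\psi\succeq-L\|\nabla\psi\|I$. Lemma 2.4 excludes (3.1). Given $d$, Lemma 3.1 therefore yields $v_\varepsilon$ such that

$$\partial_{v_\varepsilon}\varphi_{j,\varepsilon}\le\varphi_{j,\varepsilon}(\cdot+d)-\varphi_{j,\varepsilon}\quad\forall j.\tag{3.2}$$

Convolving with $\rho_1$ shows that $\rho_\varepsilon*\psi_*$ satisfies the same inequality. Since $\rho_\varepsilon*\psi_*\to\psi_*$ locally in $C^1$, (2.2) bounds $v_\varepsilon$ as $\varepsilon\downarrow0$. Let $v$ be a cluster point. Passing to the distributional limit in (3.2) and using (2.1), we obtain (2.3) with $R=\infty$. ∎

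**Corollary 3.3.** *Let $X=\mathbb R^n$, and let $\varphi_1,\dots,\varphi_m$ be coercive. If the single function $\varphi_1$ is not stably generalized convex, then for some one-point uncertainty sets there is a robust KKT point that is not a robust weakly efficient solution.*

*Consequently, if all nominal functions equal one coercive function, stable generalized convexity is necessary and sufficient for robust KKT points to be weakly efficient for all uncertainty sets. The same is true for weak duality.*

*Proof.* Lemma 3.1 gives a scenario for which $F_1$ is stationary at $\tilde x:=0$ and smaller at $\hat x:=d$. For $2\le k\le m$ there is $a_k$ with $\varphi_k(\hat x+a_k)<\varphi_k(\tilde x+a_k)$. Indeed, otherwise $\varphi_k$ would be nonincreasing along the positive integer multiples of $\tilde x-\hat x$, contrary to coercivity.

Take $U_k:=\{(\delta_{a_k},0)\}$ and $\Omega_i:=\{(\delta_0,b)\}$, with $b$ so negative that both points are strictly feasible. Then $\tilde x$ is a robust KKT point with $\lambda=(1,0,\dots,0)$ and $\mu=0$, while $F(\hat x)\prec F(\tilde x)$. Sufficiency follows from Theorem 3.2 and Lemma 2.1. ∎

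*Remark 3.4.* The bound $\|\gamma\|\le L$ shows that, under the conditions of Theorem 3.2, each $\varphi_j$ locally becomes convex after adding a quadratic. Such data are therefore Clarke regular. For $n=1$, condition (iv) says that $e^{-\gamma x}\varphi_j'(x)$ is nondecreasing. If $\gamma\ne0$, a coercive function with this property grows at least exponentially in one direction.

*Example 3.5.* Let $h:\mathbb R^2\to\mathbb R$ be convex, and let $\Xi(s,t):=(s,t-s^2)$. For $v:=(d_1,d_2-d_1^2)$ we have $\Xi(y+d)-\Xi(y)=\Xi'(y)v$ at every $y$. Hence $h\circ\Xi$ satisfies $(\mathrm S_\infty)$. This includes Rosenbrock's function $(1-s)^2+100(t-s^2)^2$, whose geodesic convexity is well known [19]. Its robust KKT points are thus global solutions for every uncertainty set in (1.2).

## 4. Rigidity below the threshold

We now show that behavior such as that of Example 3.5 is impossible when $p<2q$.

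### 4.1. Rigidity in Banach spaces

If $v\neq d$, then (2.3) is a nonlocal heat inequality in which $d$ is the space direction and $v-d$ is the time direction. We exploit this by a barrier argument of Phragmén–Lindelöf type; compare [16].

**Lemma 4.1.** *Let $R<\infty$, $d\ne0$, and $v\ne d$, and let $\varphi$ satisfy (2.3). Suppose that $\varphi(x)\le Ae^{\|x\|/\tau}$ on $X$, where $A>0$ and $\tau\ge2\|d\|$. Then there is $x$ with $\|x\|=R/2$ and*

$$\varphi(x)\le2A\exp\Big(\frac{2R\|d\|^2}{\tau^2\|v-d\|}\Big).\tag{4.1}$$

*Proof.* Put $\zeta:=v-d$, $\sigma:=2\|d\|/\tau\in(0,1]$, and $T:=R/(2\|\zeta\|)$. On $\mathbb R\times[0,T]$ define

$$W(s,t):=Ae^{\sigma^2t}(e^{\sigma s}+e^{-\sigma s}),\qquad E(s,t):=\varphi(sd+t\zeta)-W(s,t).$$

Since $e^{\pm\sigma}-1\mp\sigma<\sigma^2$, we have

$$W(s+1,t)-W(s,t)<W_s(s,t)+W_t(s,t).\tag{4.2}$$

If $\|t\zeta\|\le\|sd\|$, then $\varphi(sd+t\zeta)\le Ae^{\sigma|s|}$, so $E(s,t)\le0$.

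Suppose that $E$ is positive somewhere. Then it attains its maximum at a point with $\|sd\|<\|t\zeta\|\le R/2$. In particular, $t>0$ and $y:=sd+t\zeta$ has norm at most $R$. Comparing $E(s,t)$ with $E(s-h,t-h)$ for small $h>0$ gives

$$W_s(s,t)+W_t(s,t)\le\limsup_{h\downarrow0}\frac{\varphi(y)-\varphi(y-hv)}h\le\varphi^\circ(y;v).$$

By (2.3) and comparison with $E(s+1,t)$,

$$\varphi^\circ(y;v)\le\varphi(y+d)-\varphi(y)\le W(s+1,t)-W(s,t).$$

These inequalities contradict (4.2). Hence $E(0,T)\le0$, which is (4.1) for $x=T\zeta$. ∎

**Theorem 4.2.** *Let $X$ be a Banach space, and let one nominal function satisfy (1.3).*

(i) *There are $c,C,R_0>0$, depending only on $p,q,K$, with the following property. If $(\mathrm S_R)$ holds and $R_0\le R<\infty$, then*

$$\varphi_j(y+d)\ge\varphi_j(y)+\langle x^*,d\rangle-CR^{1-2q/p}\|x^*\|\,\|d\|^2\tag{4.3}$$

*for all $j$, $\|y\|\le R$, $\|d\|\le cR^{q/p}$, and $x^*\in\partial^C\varphi_j(y)$.*

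(ii) *If $p<2q$, the data are stably generalized convex if and only if every nominal function is convex.*

*Proof.* (i) Let $\varphi$ satisfy (1.3), and put $K_1:=K(1+p^p)$. For $\tau\ge1$ we have $\varphi(x)\le K_1\tau^pe^{\|x\|/\tau}$. Define $\tau$ by

$$12K_1\tau^p=K^{-1}(R/2)^q,$$

and write $\tau=2cR^{q/p}$. For large $R$ we have $\tau\ge1$, and $\varphi\ge6K_1\tau^p$ on the sphere of radius $R/2$.

Let $0<\|d\|\le cR^{q/p}$, and take $v$ from $(\mathrm S_R)$. If $v\ne d$, the exponential in (4.1) is at least $3$, so its argument exceeds $1$. In either case,

$$\|v-d\|\le2R\|d\|^2/\tau^2=CR^{1-2q/p}\|d\|^2,\qquad C:=1/(2c^2).$$

The same $v$ serves all nominal functions, so (4.3) follows from (2.3).

(ii) Stable generalized convexity gives $(\mathrm S_R)$ for all finite $R$ by Lemma 2.2. Letting $R\to\infty$ in (4.3) shows that each $\varphi_j$ has a supporting affine minorant at every point, so it is convex. Conversely, convex data satisfy $(\mathrm S_\infty)$ with $v=d$. ∎

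### 4.2. Spurious robust solutions in Euclidean spaces

Below the threshold, the failure in Corollary 3.3 can be made to occur at a true local solution.

**Theorem 4.3.** *Let $X=\mathbb R^n$, and let $\varphi_1,\dots,\varphi_m$ be coercive. Suppose that $\varphi_1$ is nonconvex and satisfies (1.3) with $p<2q$. Then there are uncertainty sets, with $|U_1|\le n+1$ and all others singletons, for which some robust KKT point is a local but not a global robust weakly efficient solution. In particular, weak duality fails.*

*Proof.* Write $\varphi:=\varphi_1$. After adding a constant and changing $K$, assume that $\varphi\ge1$. Let $\mathcal T$ consist of the finite nonnegative combinations of translates of $\varphi$, plus arbitrary constants.

*Step 1. Every linear function is a locally uniform limit of members of $\mathcal T$.*

Let $\pi$ be the probability density proportional to $\exp(-\sqrt{1+\|x\|^2})$. It satisfies $\|\nabla\pi\|\le\pi$ and $\|\nabla^2\pi\|\le\pi$. For $\tau\ge1$, let $\Psi$ be the convolution of $\varphi$ with $\tau^{-n}\pi(\cdot/\tau)$. Then

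$$\|\nabla\Psi\|\le\Psi/\tau,\qquad\|\nabla^2\Psi\|\le\Psi/\tau^2.\tag{4.4}$$

By (1.3) and Jensen's inequality, $\Psi(0)=O(\tau^p)$ and $\Psi(y)\ge K^{-1}\|y\|^q-K$. So there is $K_2$, independent of $\tau$, such that $\Psi>e\Psi(0)$ on the sphere of radius $R:=K_2\tau^{p/q}$.

Given a unit vector $\ell$, the function $\log\Psi-\langle\ell,\cdot\rangle/R$ attains its minimum over the corresponding ball at an interior point $y$. There $\nabla\Psi(y)=\Psi(y)\ell/R$. By (4.4), $\Psi\le e\Psi(y)$ within distance $\tau$ of $y$. Taylor's formula gives

$$\Big|\frac{R}{\Psi(y)}\Psi(y+x)-R-\langle\ell,x\rangle\Big|\le\frac{2R}{\tau^2}\|x\|^2\qquad(\|x\|\le\tau).$$

Since $p<2q$, we have $R/\tau^2\to0$ as $\tau\to\infty$. Finally, truncation and Riemann sums approximate $\Psi(y+\cdot)$ locally uniformly by members of $\mathcal T$.

*Step 2. Construction of the scenarios.*

By nonconvexity and (2.1), there are a point of differentiability $\bar x$ and a point $\hat x$ with

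$$\varphi(\hat x)<\varphi(\bar x)+\langle\nabla\varphi(\bar x),\hat x-\bar x\rangle.$$

Let $\ell_0,\dots,\ell_n$ be the vertices of a simplex containing $0$ in its interior, and put

$$h_i(x):=\varphi(x)+\langle\ell_i-\nabla\varphi(\bar x),x-\bar x\rangle.$$

Then $\max_ih_i$ has a strict local minimum at $\bar x$. If the simplex is small, it takes a smaller value at $\hat x$.

By Step 1, each $h_i$ can be approximated locally uniformly by some $\psi_i\in\mathcal T$ whose translates have total weight $\beta_i\ge1$. For a sufficiently good approximation, $H:=\max_i\psi_i$ has a local minimizer $\tilde x$ near $\bar x$, and $H(\hat x)<H(\tilde x)$.

Each function $(\psi_i-H(\tilde x))/\beta_i$ has the form (1.2). Let $U_1$ consist of these scenarios. Then $F_1(\tilde x)=0$, $F_1\ge0$ near $\tilde x$, and $F_1(\hat x)<0$. Choose the other uncertainty sets as in the proof of Corollary 3.3, so that both points are feasible and $F(\hat x)\prec F(\tilde x)$.

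As a local minimizer of $F_1$, the point $\tilde x$ is locally weakly efficient. It satisfies (1.1) with $\lambda=(1,0,\dots,0)$ and $\mu=0$ by the maximum rule. ∎

*Remark 4.4.* Theorem 4.3 refutes the conclusion, so it also limits every hypothesis on the nominal data that would guarantee the weaker conditions of [8, 17] for all uncertainty sets.

Its use of random errors is essential, whereas Theorem 4.2 needs only deterministic ones. For example, the nonconvex function $\varphi(x)=2\|x\|^2+\sin\|x\|^2$ satisfies (1.3) with $p=q=2$, and $\varphi(y+d)<\varphi(y)$ implies $\langle\nabla\varphi(y),d\rangle<0$. For $m=1$, $l=0$, and finitely many deterministic scenarios, its robust KKT points are therefore global solutions.

## 5. Sharpness

This section shows that neither the rate nor the threshold in Theorem 4.2 can be improved. Points of $\mathbb R^2$ are written $(s,t)$.

### 5.1. The rate for bounded errors

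**Theorem 5.1.** *Let $1\le q\le p\le2q$. There is $K=K(p,q)$ such that, for every $R\ge12$, some function $\varphi$ on $\mathbb R^2$ satisfies (1.3), $(\mathrm S_R)$, and*

$$\varphi(y+d)\le\varphi(y)+\langle\nabla\varphi(y),d\rangle-(11/12)^{q-1}R^{1-2q/p}\|\nabla\varphi(y)\|\,\|d\|^2$$

*for $y=(0,12)$ and $d=(1,0)$, where $\nabla\varphi(y)\ne0$.*

*Proof.* Put $r:=R^{q/p}$ and $\kappa:=R/r^2=R^{1-2q/p}\le1$. Define

$$\xi(s,t):=t-\kappa\min\{s^2,9r^2\},\qquad\chi:=\max\{\xi,\,-\xi,\,11|s|^{p/q}\},\qquad\varphi:=\chi^q.$$

Considering $|s|\le r$ and $|s|\ge r$ separately gives $\kappa\min\{s^2,9r^2\}\le9|s|^{p/q}$. Thus $\chi$ lies between $1/2$ and $11$ times $\max\{|t|,|s|^{p/q}\}$, which proves (1.3).

By the chain rule and convexity of the $q$th power, it suffices to verify $(\mathrm S_R)$ for $\chi$. Given $d$, put

$$v:=(d_1,d_2-\kappa d_1^2)\ \text{ if }|d_1|\le2r,\qquad v:=(d_1,0)\ \text{ otherwise}.$$

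Let $y=(s,t)$ with $\|y\|\le R$. We must show that $h(y)+h^\circ(y;v)\le\chi(y+d)$ for each piece $h$ of $\chi$ active at $y$. For $h=11|s|^{p/q}$, this follows from convexity.

If $\pm\xi$ is active, then $11|s|^{p/q}\le|\xi(y)|\le10R$, so $|s|<r$. When $|d_1|\le2r$, we have $\xi(y)+\langle\nabla\xi(y),v\rangle=\xi(y+d)$. When $\sigma:=|d_1|/r>2$, we have

$$|\xi(y)+\langle\nabla\xi(y),v\rangle|\le2R(1+\sigma)\le6R(\sigma-1)^{p/q}\le11|s+d_1|^{p/q}.$$

This proves $(\mathrm S_R)$. Finally, $\nabla\varphi(0,12)=(0,q12^{q-1})$ and

$$\varphi(1,12)=(12-\kappa)^q\le\varphi(0,12)-q11^{q-1}\kappa.\qquad∎$$

### 5.2. The exact threshold

The construction at the threshold works for more general growth rates than powers.

**Definition 5.2.** A *gauge* is a positive $C^1$ function $M$ on $(0,\infty)$, extended by $M(0):=0$, such that $k(r):=rM'(r)/M(r)$ is nondecreasing and at least $2$, while $k(r)/r$ decreases to $0$. Put

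$$M^\sharp(\theta):=\max_{r>0}M(r)e^{-r^2/\theta}\quad(\theta>0),\qquad M^\sharp(0):=0.$$

Given a nondecreasing $M_0:[0,\infty)\to[0,\infty)$, we say that $\varphi$ *lies between $M_0$ and $M$* if, for some $K\ge1$,

$$K^{-1}M_0(\|x\|/K)-K\le\varphi(x)\le KM(K\|x\|)+K\quad\forall x\in X.$$

An *affine connection* on an open subset of $\mathbb R^n$ will mean a continuous field $\Gamma_x$ of $\mathbb R^n$-valued quadratic maps. A function is *geodesically convex* if it is convex along all solutions of $\ddot x=-\Gamma_x(\dot x)$. This covers convexity for a smooth Riemannian metric and convexity after a $C^2$ change of coordinates.

**Theorem 5.3.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $M,M_0$ be as in Definition 5.2. The following are equivalent.*

(i) *Some nonconvex stably generalized convex function lies between $M_0$ and $M$.*

(ii) *There is $C>0$ such that $M_0(r)\le CM^\sharp(Cr)+C$ for all $r\ge0$.*

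*If (ii) holds and $X=\mathbb R^n$, the function can be chosen so that it is not geodesically convex near $0$ for any affine connection.*

*Proof.* (i)⇒(ii). Let $\varphi$ be such a function. After rescaling its argument and values and subtracting a constant, assume that $\varphi(x)\le M(\|x\|)$. By nonconvexity, there are $y,d$ and $x^*\in\partial^C\varphi(y)$ with $\varphi(y+d)-\varphi(y)<\langle x^*,d\rangle$. Hence there is $\kappa>0$ such that, for all large $R$, the vector given by $(\mathrm S_R)$ satisfies $\|v-d\|\ge\kappa$.

Put $\theta:=8R\|d\|^2/\kappa$, and let $r_\theta$ attain the maximum defining $M^\sharp(\theta)$. Define $\tau$ by

$$1/\tau=2r_\theta/\theta=k(r_\theta)/r_\theta .$$

Then $r_\theta^2\ge\theta$, so $\tau\to\infty$ as $R\to\infty$. Since $\log M$ is concave,

$$M(r)\le M(r_\theta)e^{(r-r_\theta)/\tau}=M^\sharp(\theta)e^{-\theta/(4\tau^2)}e^{r/\tau}.$$

For large $R$, Lemma 4.1 gives a point of norm $R/2$ at which $\varphi\le2M^\sharp(\theta)$. The lower bound on $\varphi$ now yields (ii).

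(ii)⇒(i). We construct a function between $M^\sharp$ and $M$, first on $\mathbb R^2$.

*Step 1. The local model.* Consider the quadratic forms

$$A_\pm(w):=\tfrac32w_1^2\pm2w_1w_2+\tfrac14w_2^2,\qquad B_\pm(w):=\pm(w_1^2-w_2^2)-\tfrac54w_2^2.$$

For all four choices of signs, $A_\pm-B_\pm\ge(\frac32-\sqrt2)\|w\|^2$. Therefore the interval

$$\big[\max B_\pm(w)+\tfrac1{25}\|w\|^2,\ \min A_\pm(w)-\tfrac1{25}\|w\|^2\big]$$

is nonempty. Let $\eta(w)$ be its point nearest to $0$. The function $\eta$ is continuous, even, and homogeneous of degree two, and it vanishes near $(0,\pm1)$. So there is $L\ge1$ such that

$$|\eta(w)|\le Lw_1^2\ \text{ for all } w,\qquad\eta(w)=0\ \text{ if }|w_2|>L|w_1|.\tag{5.1}$$

Let $\mathcal C$ be the class of continuous functions satisfying $\partial_w^2\psi\ge\eta(w)\partial_t\psi$ for all $w$. The four functions

$$t+\tfrac12A_\pm(s,t),\qquad-t-\tfrac12B_\pm(s,t)\tag{5.2}$$

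satisfy these inequalities at $0$ with margin $\|w\|^2/25$, and hence on a disc $D$ about $0$. By Lemma 2.3, so does their maximum $\psi_0$.

*Step 2. A convex member of $\mathcal C$ with the required growth.* For a convex function, $\partial_w^2\psi$ is a nonnegative measure. By (5.1), such a function belongs to $\mathcal C$ if it is $C^2$ on an open set of full measure and satisfies there

$$\partial_w^2\psi\ge Lw_1^2|\partial_t\psi|\quad\text{whenever }|w_2|\le L|w_1|.\tag{5.3}$$

Put $\varepsilon:=1/(256L)$. For real $k\ge2$ define

$$Q:=s^2+\varepsilon k|t|,\qquad P:=Q^2+|s|Q^{3/2},\qquad
\Phi_k:=\begin{cases}\max\{Q,k^2\}^{k/2},&k\le8,\\ \max\{P,2k^4\}^{k/4},&k>8.\end{cases}$$

We claim that each $\Phi_k$ is convex and belongs to $\mathcal C$. For $k\le8$, the convex function $Q$ satisfies (5.3), and Lemma 2.3 applies.

Let $k>8$. In the quadrant $s,t>0$, convexity of $Q^{3/2}$ gives

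$$\partial_w^2P\ge2(\partial_wQ)^2+4Qw_1^2+3Q^{1/2}w_1\partial_wQ\ge0.$$

Since $P$ is even in each variable and nondecreasing in $|s|$ and $|t|$, it is convex on $\mathbb R^2$. So is $\Phi_k$.

It remains to check (5.3) where $st\ne0$ and $P>2k^4$. Since $Q^2\le P\le2Q^2$, we have there

$$Q>k^2,\qquad|P_s|\ge Q^{3/2},\qquad|P_t|\le4\varepsilon kQ\le4\varepsilon Q^{3/2}.$$

For $|w_2|\le L|w_1|$ this gives $|\partial_wP|\ge|w_1|Q^{3/2}/2$. Hence

$$\Big(\frac k4-1\Big)(\partial_wP)^2\ge\frac k{32}w_1^2Q^3\ge Lw_1^2P|P_t|.$$

Multiplying by $\frac k4P^{k/4-2}$ and using $\partial_w^2P\ge0$ proves (5.3), and with it the claim.

With $r:=\max\{|s|,|t|\}$, the definitions give

$$(\varepsilon kr)^{k/2}\le\Phi_k(s,t)\le(2\max\{r,k\})^k.\tag{5.4}$$

The function $\sigma\mapsto\log M(e^\sigma)$ is convex with slopes at least $2$. Its tangent lines provide a set $J\subset[2,\infty)$ and numbers $c_k>0$ such that

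$$M(r)=\sup_{k\in J}c_kr^k,\qquad\text{and hence}\qquad M^\sharp(\theta)=\sup_{k\in J}c_k\Big(\frac{k\theta}{2e}\Big)^{k/2}.$$

Put $\Phi:=\sup_{k\in J}c_k4^{-k}\Phi_k$. By (5.4),

$$M^\sharp(e\varepsilon r/8)\le\Phi(s,t)\le M(r)+\sup_{k\ge2}2^{-k}M(k).\tag{5.5}$$

The last supremum is finite because $M'/M\to0$. Thus $\Phi$ is a finite convex function. A countable subfamily has the same supremum, so $\Phi$ is an increasing limit of finite maxima. Hence $\Phi\in\mathcal C$.

*Step 3. Gluing.* For $\Lambda>0$, the function $\psi_1:=\Lambda(Ls^2+|t|)-1$ belongs to $\mathcal C$. Choose $\Lambda$ so large that $\psi_1>\psi_0$ near the boundary of $D$. Put $\psi_2:=\max\{\psi_0,\psi_1\}$ on $D$ and $\psi_2:=\psi_1$ elsewhere, and define

$$\varphi:=\max\{\psi_2,\ \Phi-\Phi(0)-1\}.$$

This function is locally Lipschitz and coercive, belongs to $\mathcal C$, and equals $\psi_0$ near $0$. By Theorem 3.2, it satisfies $(\mathrm S_\infty)$. It lies between $M^\sharp$ and $M$ by (5.5) and the bound $M(r)\ge M(1)r^2$ for $r\ge1$.

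For general $X$, write $X=\mathbb R^2\oplus Y$ with $Y$ closed, and add the convex function $\max\{M(\|y\|),1\}$ of $y\in Y$. The sum satisfies $(\mathrm S_\infty)$, with the $Y$-component of $v$ equal to that of $d$. By (5.5), it still lies between $M^\sharp$ and $M$.

*Step 4. Failure of geodesic convexity.* Let $X=\mathbb R^n$, and suppose that $\varphi$ is geodesically convex near $0$. Wherever $\varphi$ is $C^2$ near $0$, we then have

$$\partial_w^2\varphi(x)\ge\langle\nabla\varphi(x),\Gamma_x(w)\rangle.$$

Each function in (5.2) is the strict maximum of the four on an open set whose closure contains $0$. For the first pair, take rays with $t>0$ and either sign of $s$. For the second pair, take rays with $t<0$ and either sign of $s^2-t^2$.

Let $H(w)$ be the $t$-component of $\Gamma_0(w)$ for $w\in\mathbb R^2$. Letting $x\to0$ through these four sets gives $B_\pm\le H\le A_\pm$. Therefore

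$$H(1,0)\ge1,\qquad H(0,1)\ge-\tfrac14,\qquad H(1,\pm1)\le-\tfrac14.$$

This contradicts the identity $H(1,1)+H(1,-1)=2H(1,0)+2H(0,1)$ for quadratic forms. Taking $\Gamma=0$ on the plane shows that the function is nonconvex for every $X$. ∎

*Remark 5.4.* Step 4 uses the classical failure of lattice and interpolation properties for symmetric matrices; compare [11]. Generalized convexity needs only a function $\eta$ between the forms $B_\pm$ and $A_\pm$, whereas a connection needs a quadratic form. By Remark 3.4, the assumption $\dim X\ge2$ cannot be dropped.

*Example 5.5.* Let $\dim X\ge2$. For $M(r)=r^p$ with $p\ge2$, the function $M^\sharp(\theta)$ is a multiple of $\theta^{p/2}$. By Theorems 4.2 and 5.3, a nonconvex stably generalized convex function satisfying (1.3) for some $K$ exists if and only if

$$p\ge2q.$$

For $M(r)=r^2\exp(r^\beta)$ with $0<\beta<1$, the quantity $\log M^\sharp(\theta)$ has order $\theta^{\beta/(2-\beta)}$. For $\alpha>0$, such a function therefore exists between $\exp(r^\alpha)$ and $M$ if and only if $\alpha\le\beta/(2-\beta)$.

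## REFERENCES

[1] A. Ben-Israel and B. Mond, *What is invexity?*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 1–9.

[2] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, NJ, 2009.

[3] D. Bertsimas, O. Nohadani, and K. M. Teo, *Robust optimization for unconstrained simulation-based problems*, Oper. Res., 58 (2010), pp. 161–178.

[4] T. D. Chuong, *Optimality and duality for robust multiobjective optimization problems*, Nonlinear Anal., 134 (2016), pp. 127–143.

[5] T. D. Chuong, *Robust optimality and duality in multiobjective optimization problems under data uncertainty*, SIAM J. Optim., 30 (2020), pp. 1501–1526.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] G. Eichfelder, C. Krüger, and A. Schöbel, *Decision uncertainty in multiobjective optimization*, J. Global Optim., 69 (2017), pp. 485–510.

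[8] M. Fakhar, M. R. Mahyarinia, and J. Zafarani, *On nonsmooth robust multiobjective optimization under generalized convexity with applications to portfolio optimization*, European J. Oper. Res., 265 (2018), pp. 39–48.

[9] M. A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl., 80 (1981), pp. 545–550.

[10] N. C. Hung, T. D. Chuong, and N. L. H. Anh, *Optimality and duality for robust optimization problems involving intersection of closed sets*, J. Optim. Theory Appl., 202 (2024), pp. 771–794.

[11] R. V. Kadison, *Order properties of bounded self-adjoint operators*, Proc. Amer. Math. Soc., 2 (1951), pp. 505–510.

[12] T. Mäkeläinen, K. Schmidt, and G. P. H. Styan, *On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples*, Ann. Statist., 9 (1981), pp. 758–767.

[13] J. E. Martínez-Legaz, *What is invexity with respect to the same η?*, Taiwanese J. Math., 13 (2009), pp. 753–755.

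[14] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation. I: Basic Theory*, Springer, Berlin, 2006.

[15] R. Pini, *Convexity along curves and invexity*, Optimization, 29 (1994), pp. 301–309.

[16] M. H. Protter and H. F. Weinberger, *Maximum Principles in Differential Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[17] M. Saadati and M. Oveisiha, *Optimality conditions for robust nonsmooth multiobjective optimization problems in Asplund spaces*, Bull. Belg. Math. So
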